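# Universal Attribute Privacy: Mechanisms and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dataset attribute privacy, introduced by Zhang, Ohrimenko and Cummings, asks that a release hide global properties of a sample from an adversary who may know the population. Existing mechanisms are calibrated to a particular secret and a particular model of the data. We show that neither needs to be known. Running differentially private algorithms on random subsamples, at total sampling rate $\epsilon^2/(128k\log(1/\delta))$, hides *every* property of the dataset that has prior probability at least $e^{-k}$, under *every* distribution with independent records. The guarantee holds under adaptive composition. Thus a task that takes $m$ records under differential privacy takes $O(mk\log(1/\delta)/\epsilon^2)$ records under this universal form of attribute privacy. We prove that this overhead is optimal in all parameters, up to a constant factor. We also show that a single secret is *complete*. Any mechanism that hides the number of distinct values in one column can be converted into one that hides all properties, with the same accuracy and an overhead of the same order.

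## 1 Introduction

Differential privacy [DMNS06] protects the records of a dataset, but it lets aggregates be learned almost exactly. An aggregate can itself be confidential. A hospital may be willing to publish what its data say about a disease, yet unwilling to reveal whether its own mortality count was unusually high.

Kifer and Machanavajjhala [KM14] posed the problem of designing mechanisms for general aggregate secrets. Zhang, Ohrimenko and Cummings [ZOC22] formalized this setting as *dataset attribute privacy*. Their efficient mechanism for it answers a query whose conditional distribution given the secret is Gaussian, or close to a specified Gaussian. For other cases they use the Wasserstein Mechanism [SWC17], which compares the conditional distributions of the query over all pairs of secrets and all candidate data distributions. In both cases the data owner must model how the release depends on the secret. She can rarely do so when the release is a trained model or a synthetic dataset.

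This paper asks what can be released, and at what cost, when the secret and the distribution of the records are both arbitrary.

### 1.1 Our Contributions

**A universal mechanism.** We call a mechanism *universally attribute private* if it makes any two events of prior probability at least $e^{-k}$ indistinguishable, whatever the distribution of the records. Some lower bound on the probability is necessary (Section 3).

Differential privacy alone does not give this guarantee, since a noisy count has error $O(1)$ while the count fluctuates by about $\sqrt n$. Subsampling alone does not give it with small $\delta$, since a subsample can expose a rare record. Theorem 1 shows that the two together do. The mechanism uses no description of the secrets or of the distribution. It supports any number of adaptively chosen analyses, and its budget is the sum of their sampling rates.

**The optimal cost.** Every differentially private algorithm on $m$ records therefore yields a universally attribute private one on
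$$n=256\,mk\log(1/\delta)/\epsilon^2$$
records, and the only extra computation is drawing the subsample (Theorem 2). Theorem 3 shows that no general conversion improves this by more than a constant factor. The lower bound holds even for Gaussian data and secrets that are thresholds on averages.

**A complete secret.** One might expect a single known secret to be much cheaper to protect than all secrets. Theorem 4 shows that this fails for the number of distinct values in one column. Any mechanism that hides this statistic under all i.i.d. distributions can be converted into a universal one, without changing its output distribution. It can also be converted into a differentially private algorithm (Corollary 1). Consequently, lower bounds for distribution-free differentially private estimation and learning apply to attribute privacy.

**Scope.** Our results concern properties of the sample. They do not hide the population itself, which is the goal of the distributional definition in [ZOC22]. Our optimality claim is for the worst case over tasks. When a query is known to be weakly correlated with a known secret, a tailored mechanism can be more accurate.

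### 1.2 Related work

Chen and Ohrimenko [CO23] extend the Gaussian and Wasserstein mechanisms for global properties. Other work treats information-theoretic and Rényi variants of Pufferfish privacy [NG23, PBTB24], Gaussian mixture priors [YDZ+26], and secrets about parametric distributions [LWSF23]. These mechanisms are calibrated to a specified secret and class of priors. Bai et al. [BHG+26] show that Pufferfish privacy can collapse under composition. They obtain composable mechanisms from differentially private ones by means of an influence curve computed from the priors. Blanc, Pires and Pitassi [BPP25] derive differential privacy from axioms that include strong composition, which Theorem 4 and Corollary 1 do not assume.

The closest earlier distribution-free guarantees are perfect generalization [CLN+16] and bounded max-information [RRST16], which hide a typical sample in its entirety. Bun et al. [BGH+23] obtain them from differential privacy with about $m^2$ records, and show that this quadratic cost is necessary for perfect generalization. Theorem 2 shows that hiding all properties of probability at least $e^{-k}$ has a cost linear in $m$.

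Subsampling is a standard way to amplify individual privacy [KLN+11], and it is known to limit correlation with the full sample [DKS01]. Our multiplicative guarantee rests on forward and reverse hypercontractivity (see [MOS13] for the latter). The idea that log-Lipschitz functions satisfy stronger inequalities of this kind comes from work on logarithmic Sobolev inequalities [BL98, STY23]. Theorem 4 uses hypercontractivity for global functions [KLLM24]. The two lemmas in Appendix A are variants of results of Keller, Lifshitz and Marcus [KLM23], and we prove them in the form we need.

## 2 Preliminaries

All spaces are standard Borel, all sets and maps are measurable, and logarithms are natural. Throughout,
$$0<\epsilon\le 1/2,\qquad 0<\delta\le e^{-2},\qquad k\ge 2,\qquad \ell:=\log(1/\delta).$$
We write $\|f\|_r=(\mathbb E|f|^r)^{1/r}$. For positive $f$ we use this notation for every $r\neq0$.

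**Definition 1 (Pufferfish privacy [KM14, ZOC22]).** Let $\mathcal Q$ be a set of pairs of events, called secrets, and let $\Theta$ be a set of distributions of the dataset $X$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-Pufferfish private if
$$\Pr_\theta[\mathcal M(X)\in T\mid s]\le e^\epsilon\Pr_\theta[\mathcal M(X)\in T\mid s']+\delta \tag{1}$$
for all output sets $T$, all $(s,s')\in\mathcal Q$, and all $\theta\in\Theta$ under which $s$ and $s'$ have positive probability.

**Definition 2 (Differential privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\epsilon_0,\delta)$-differentially private (DP) if $\Pr[\mathcal A(x)\in T]\le e^{\epsilon_0}\Pr[\mathcal A(x')\in T]+\delta$ for all $T$ and all inputs $x,x'$ that differ in one entry.

## 3 Universal Attribute Privacy Definitions

**Data model.** The dataset $X=(X_1,\dots,X_n)$ consists of records from a domain $\mathcal X$. Subscripts index records, each of which may have many attributes. Unless stated otherwise, the records are drawn i.i.d. from a distribution $\mathcal D$ that the mechanism does not know.

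**Privacy notions.** Dataset attribute privacy [ZOC22] is Definition 1 with i.i.d. distributions and secrets of the form $g(X)\in\mathcal U$, where $g$ is a function of a sensitive column. We require it for every distribution under which the secrets are not too improbable.

**Definition 3.** A mechanism is *$(\epsilon,\delta,k)$-attribute private* for a family $S$ of events if (1) holds for all $T$, all $s,s'\in S$, and every $\theta=\mathcal D^n$ under which both $s$ and $s'$ have probability at least $e^{-k}$. It is *$(\epsilon,\delta,k)$-universally attribute private* if this holds when $S$ consists of all events.

A universal mechanism satisfies the definition of [ZOC22] for all functions $g$ at once, for any class $\Theta$ in which each secret has probability zero or at least $e^{-k}$. If $g$ takes $B$ values and $k=\log(B/\beta)$, then the unprotected values have total probability at most $\beta$. For an exact count, $k=\log((n+1)/\beta)$ suffices.

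The probability bound cannot be dropped, for a reason familiar from [KM11]. Let a record be $(u,x)$, where $u$ is a fair bit and $x\sim\mathcal D_u$. Consider the secrets "every $u$ is 0" and "every $u$ is 1". Protecting them for all $\mathcal D_0,\mathcal D_1$ forces the output to be nearly independent of the distribution of $x$.

## 4 The Subsampling Mechanism for Universal Attribute Privacy

### 4.1 Attribute-Private Subsampling Mechanism

Let $\mathcal X_\bot=\mathcal X\cup\{\bot\}$, where $\bot$ marks an omitted record.

> **Algorithm 1: Attribute-Private Subsampling Mechanism**
>
> **Input:** dataset $X\in\mathcal X^n$ and sampling rates $\rho_1,\dots,\rho_t$.
>
> For $j=1,\dots,t$:
> 1. Receive a $(1,\delta)$-DP algorithm $\mathcal A_j$ on $\mathcal X_\bot^n$, which may depend on earlier answers.
> 2. Independently for each $i$, set $Y_{ij}=X_i$ with probability $\rho_j$, and $Y_{ij}=\bot$ otherwise.
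> 3. Release $\mathcal A_j(Y_{1j},\dots,Y_{nj})$.

**Theorem 1.** *If $\rho:=\sum_j\rho_j\le\epsilon^2/(128k\ell)$, then the transcript of Algorithm 1 is $(\epsilon,\delta,k)$-universally attribute private. The guarantee also holds when the records are independent but not identically distributed.*

The last sentence covers adversaries who already know some of the records, since these can be modeled as point masses. Note also that $\delta$ does not grow with the number of rounds.

The proof applies Hölder's inequality with an exponent $q\approx k/\epsilon$, so that conditioning on a secret has little effect. It then needs a hypercontractive inequality to bound the $q$-norm. For general functions such an inequality depends on the smallest atom of $\mathcal D$. Differential privacy removes this dependence.

We first treat one record. Let $\Omega=\mathcal X_\bot^t$, and let $J\subseteq[t]$ contain each $j$ independently with probability $\rho_j$. Let $x^J\in\Omega$ have $x$ in the positions of $J$ and $\bot$ elsewhere. We give $\mathcal X$ the measure $\mathcal D$, and give $\Omega$ the law of $x^J$ for $x\sim\mathcal D$. Define
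$$K\varphi(x)=\mathbb E_J\,\varphi(x^J).$$
Call a positive function on a power of $\mathcal X_\bot$ *regular* if changing one entry changes its value by a factor of at most $e$.

**Lemma 1.** *Let $q\ge8$, $q\rho\le1/128$ and $b=8q\rho$. For every $\mathcal D$ and every regular $\varphi$ on $\Omega$,*
$$\|K\varphi\|_q\le\|\varphi\|_{1/(1-b)},\qquad \|K\varphi\|_{-q}\ge\|\varphi\|_{1/(1+b)}. \tag{2}$$

*Proof.* Normalize so that $\mathbb E\varphi=1$. We compare all four norms with $H=\mathbb E(\sqrt\varphi-1)^2$.

The function $\Lambda(r)=\log\mathbb E\varphi^r$ is convex and vanishes at $1$, so $\Lambda(r)/(r-1)$ is nondecreasing. For $r\ge1/2$ with $r\neq1$, this gives
$$\frac{\Lambda(r)}{r-1}\ge-2\log\mathbb E\sqrt\varphi\ge2(1-\mathbb E\sqrt\varphi)=H.$$
Since $\log\|\varphi\|_r=(1-1/r)\,\Lambda(r)/(r-1)$, we obtain
$$\log\|\varphi\|_{1/(1-b)}\ge bH,\qquad \log\|\varphi\|_{1/(1+b)}\le-bH. \tag{3}$$

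Let $\varphi_0=\varphi(\bot,\dots,\bot)$. Since $\Pr[J=\emptyset]\ge1-\rho$, we have $\varphi_0\le1/(1-\rho)$. Regularity gives $\varphi(x^J)\le e^{|J|}\varphi_0$. As $\rho\le1/1024$, for every $x$ we get
$$\mathbb E_J[\varphi(x^J)\mathbf 1_{J\ne\emptyset}]\le\varphi_0\sum_j\mathbb E[e^{|J|}\mathbf 1_{j\in J}]\le\frac{e\rho\, e^{(e-1)\rho}}{1-\rho}\le3\rho. \tag{4}$$

Put $u=K\varphi-1$, which has mean zero. The contribution of $J=\emptyset$ to $K\varphi(x)$ does not depend on $x$, so (4) gives $|u|\le3\rho$. Factoring a difference of squares and using Cauchy–Schwarz together with (4),
$$(u(x)-u(x'))^2\le12\rho\;\mathbb E_J\Big(\sqrt{\varphi(x^J)}-\sqrt{\varphi(x'^J)}\Big)^2.$$
Averaging over independent $x,x'\sim\mathcal D$ gives
$$\mathbb Eu^2\le12\rho\,\mathbb E_J\mathrm{Var}_x\sqrt{\varphi(x^J)}\le12\rho H.$$

Our assumptions imply $(q+2)\rho<1/100$, and hence $(1-3\rho)^{-(q+2)}\le1.04$. By Taylor's theorem, for either sign,
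$$\mathbb E(1+u)^{\pm q}\le1+1.04\cdot\frac{q(q+1)}2\cdot12\rho H\le1+8q^2\rho H\le e^{qbH}.$$
Thus $\log\|K\varphi\|_q\le bH$ and $\log\|K\varphi\|_{-q}\ge-bH$. Combining these with (3) proves (2). ∎

*Proof of Theorem 1.* Set $q=4k/\epsilon$. Then $q\ge8$ and $q\rho\le\epsilon/(32\ell)\le1/128$, so Lemma 1 applies, with $b\le\epsilon/(4\ell)$.

We first show by induction on $n$ that (2) holds for regular $f$ on $\Omega^n$, with $K^{\otimes n}$ in place of $K$. Each record may have its own distribution. Let $r=1/(1-b)$ and $\psi(y_1)=\|f(y_1,\cdot)\|_r$, and let $K_1$ denote $K$ acting on the first record. Averaging and taking norms preserve regularity, so $\psi$ and each $K_1f(x_1,\cdot)$ are regular. The induction hypothesis and Minkowski's inequality give
$$\|K^{\otimes n}f(x_1,\cdot)\|_q\le\|K_1f(x_1,\cdot)\|_r\le K\psi(x_1).$$
Taking the $q$-norm in $x_1$ and applying Lemma 1 gives $\|K^{\otimes n}f\|_q\le\|\psi\|_r=\|f\|_r$. For the exponents $-q$ and $r=1/(1+b)$, every inequality is reversed, because Minkowski's inequality reverses for positive functions when $0<r<1$.

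Now fix a set $T$ of transcripts. For an array $y\in\Omega^n=\mathcal X_\bot^{n\times t}$, let $P(y)$ be the probability of $T$ when the algorithms are run on the columns of $y$. Suppose $y'$ differs from $y$ in one entry of column $j$. The first $j-1$ answers have the same law in the two runs. Given these answers, the $j$th comes from a $(1,\delta)$-DP algorithm, and the later ones are the same post-processing in both runs. Hence $P(y)\le eP(y')+\delta$. It follows that
$$f=\delta+(1-\delta)P$$
is regular and takes values in $[\delta,1]$.

Let $p=\mathbb Ef$, so that $p\ge e^{-\ell}$. Let
$$F(x)=K^{\otimes n}f(x)=\delta+(1-\delta)\Pr[\mathcal M(x)\in T].$$
Since $f\le1$, the tensorized form of (2) gives
$$\|F\|_q\le p^{1-b}\le pe^{\epsilon/4},\qquad\|F\|_{-q}\ge p^{1+b}\ge pe^{-\epsilon/4}.$$
If $\Pr[s]\ge e^{-k}$, then $\mathbb E[F^{\pm q}\mid s]\le e^k\,\mathbb EF^{\pm q}$. By Jensen's inequality and $k/q=\epsilon/4$,
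$$pe^{-\epsilon/2}\le e^{-k/q}\|F\|_{-q}\le\mathbb E[F\mid s]\le e^{k/q}\|F\|_q\le pe^{\epsilon/2}.$$
For two such events, $\mathbb E[F\mid s]\le e^\epsilon\,\mathbb E[F\mid s']$. This is (1) with additive term $(e^\epsilon-1)\delta/(1-\delta)\le\delta$. ∎

The accuracy guarantee is inherited from the differentially private algorithm.

**Theorem 2.** *Let $\mathcal A$ be $(1,\delta)$-DP on $m$ records, and let $n\ge256\,mk\ell/\epsilon^2$. There is an $(\epsilon,\delta,k)$-universally attribute private mechanism $\mathcal M$ on $n$ records that calls $\mathcal A$ once. For every $\mathcal D$, the laws of $\mathcal M(\mathcal D^n)$ and $\mathcal A(\mathcal D^m)$ are within total variation distance $e^{-m/4}$.*

*Proof.* Run one round of Algorithm 1 at rate $2m/n$. Take the first $m$ sampled records, pad with a fixed record if there are fewer, shuffle them, and apply $\mathcal A$. Changing one entry in $\mathcal X_\bot^n$ replaces at most one member of this multiset. The round is therefore $(1,\delta)$-DP, and Theorem 1 applies. By a Chernoff bound, padding occurs with probability at most $e^{-m/4}$. Without padding, the input of $\mathcal A$ has law $\mathcal D^m$. ∎

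### 4.2 Instantiations

In these examples $m=\lfloor\epsilon^2n/(256k\ell)\rfloor$.

**Example 1 (One average).** Suppose the secret is the fraction of patients with a condition whose prevalence lies in $[1/4,3/4]$. By the method of types, each possible fraction within $\Delta$ of the prevalence has probability at least $e^{-6n\Delta^2}/(n+1)$. If $n\Delta^2\ge\log(n+1)$, then $k=7n\Delta^2$ protects all these values. The Laplace mechanism estimates the mean of any $[0,1]$-valued attribute with error $O(1/\sqrt m)=O(\Delta\sqrt\ell/\epsilon)$. This matches the order of the noise in the Gaussian mechanism of [ZOC22] for a query fully correlated with the secret. Here it requires no assumption on how the attributes are related.

**Example 2 (Many queries and trained models).** Private multiplicative weights [HR10] answers $Q$ counting queries over a finite domain with error
$$O\Big(\big(\sqrt{\ell\log|\mathcal X|}\,\log Q\,/\,m\big)^{1/2}\Big).$$
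Theorem 2 gives the same error with universal attribute privacy, so the cost is logarithmic in the number of queries. Noisy stochastic gradient descent with Poisson minibatches and $(1,\delta)$-DP steps is itself an instance of Algorithm 1. There $\rho$ is the expected number of times each record is used.

## 5 A Lower Bound for Universal Attribute Privacy

The overhead in Theorem 2 is the product of $k$, $\ell$ and $1/\epsilon^2$. We show that the whole product is necessary.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Fix $\epsilon$, $k$ and $\delta\le(\epsilon/16)^2$. Let $d=\lceil4\ell\rceil$, and let $m$ be sufficiently large. Consider the task of estimating $\mu\in[-1,1]^d$ to Euclidean error $10\sqrt{d/m}$ from samples of $\mathcal N(\mu,I_d)$.*

1. *A $(1,0)$-DP algorithm on $m$ records succeeds with probability at least $0.9$ for every $\mu$.*
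2. *Any $(\epsilon,\delta,k)$-universally attribute private mechanism that succeeds with probability at least $2/3$ for every $\mu$ needs $n\ge c\,mk\ell/\epsilon^2$ records.*

For a random $\mu$, any mechanism behaves like the sample mean plus independent noise. Privacy forces this noise to have a heavy tail in every direction. In dimension $\Theta(\ell)$, such tails are incompatible with a small norm.

*Proof.* For part 1, clip all coordinates to $[-\log m,\log m]$, average the records, and add Laplace noise of scale $2d\log m/m$ to each coordinate. As $m\to\infty$, clipping changes nothing with probability tending to one, and the noise scale is $o(m^{-1/2})$. By Markov's inequality, the sample mean has error at most $9\sqrt{d/m}$ with probability at least $80/81$.

For part 2, draw $\mu$ uniformly from the cube. For fixed $n$ its posterior has a density, so the best possible success probability tends to zero as $m\to\infty$. We may therefore assume that $n$ is large enough that $e^kd/\sqrt n\le\delta/3$.

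Let $\bar X$ be the sample mean, and let $O$ be an independent uniformly random orthogonal matrix. Define
$$Z=\sqrt n\,O(\bar X-\mu),\qquad\xi=\sqrt n\,O(\mathcal M(X)-\bar X),\qquad W=\xi+Z.$$
Choose $\tau$ with $\Pr[\mathcal N(0,1)\ge\tau]=e^{-k}$, so that $\tau=\Theta(\sqrt k)$. Given $(\mu,O)$, the events $s_\pm=\{\pm Z_1\ge\tau\}$ are thresholds on an average over the dataset, and each has probability exactly $e^{-k}$. Also, given $(\mu,O)$, the vector $W=\sqrt n\,O(\mathcal M(X)-\mu)$ is a post-processing of the output. Averaging over $(\mu,O)$ shows that $W$ satisfies (1) for the pair $(s_+,s_-)$.

Given $(Z,O)$, the vector $\bar X$ is uniform on a cube shifted by $O^{-1}Z/\sqrt n$. Replace it by an independent uniform point of the unshifted cube. This changes the joint law by at most $d/\sqrt n$ in total variation and leaves the law of $Z$ unchanged. The residuals $X_i-\bar X$ are independent of $(\bar X,Z,O)$. Moreover, $\xi$ is determined by $\bar X$, the residuals, $O$ and the coins of $\mathcal M$. Under the modified law, therefore, $\xi$ is rotation invariant and independent of $Z\sim\mathcal N(0,I_d)$.

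We work with the modified law from now on. With $B=10\sqrt{dn/m}$, it satisfies
$$\Pr[\|W\|\le B]\ge\tfrac12,\qquad\Pr[W\in T\mid s_+]\le e^\epsilon\Pr[W\in T\mid s_-]+2\delta\quad\text{for all }T. \tag{5}$$

Let $W'=(W_2,\dots,W_d)$, and define
$$G(a)=\Pr[\|W'\|\le B,\ \xi_1\ge a].$$
By symmetry, $G(0)\ge1/4$. The pair $(W',\xi_1)$ is independent of $Z_1$. So applying (5) to the event $\{\|W'\|\le B,\ W_1\ge a+\tau\}$ gives $G(a)\le e^\epsilon G(a+2\tau)+2\delta$. Since $e^\epsilon-1\ge\epsilon$, this implies
$$G(a)+2\delta/\epsilon\le e^\epsilon\big(G(a+2\tau)+2\delta/\epsilon\big). \tag{6}$$

On the other hand, $W$ is rotation invariant, and the cap $\{v_1\ge h\}$ of the unit sphere has normalized measure at most $e^{-dh^2/2}$ [Bal97, Lemma 2.2]. Intersecting with $\{Z_1\ge0\}$ gives
$$G(B)/2\le\Pr[W_1\ge\|W'\|]\le e^{-d/4}\le\delta.$$

Iterate (6) from $a=0$ for $j=\lceil B/(2\tau)\rceil$ steps. We get $1/4\le e^{\epsilon j}\cdot4\delta/\epsilon$, and so $e^{\epsilon j}\ge\epsilon/(16\delta)\ge e^{\ell/2}$. Hence $\epsilon B/(2\tau)\ge\ell/2-\epsilon\ge\ell/4$. Substituting the value of $B$ and using $d\le5\ell$,
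$$n\ge\frac{m\tau^2\ell}{2000\,\epsilon^2}.\qquad∎$$

## 6 A Complete Secret for Dataset Attribute Privacy

Let each record be a pair $(u,x)\in[0,1]\times\mathcal X$, where $u$ is a sensitive attribute such as a customer identifier. Let $g$ be the number of distinct values in the $u$ column. We say that a mechanism on $m\ge2$ records *hides the distinct count* if it is $(1/2,\delta,7)$-attribute private for the two secrets $\{g=m\}$ and $\{g=m-1\}$.

Given such a mechanism $\mathcal M$, define $\mathcal A_{\mathcal M}$ on $\mathcal X^m$ as follows. It shuffles its input, attaches an independent uniform $u\in[0,1]$ to each record, and runs $\mathcal M$.

### 6.1 From one secret to all secrets

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Suppose $\mathcal M$ hides the distinct count on $m$ records, and let $n\ge Cmk\ell/\epsilon^2$. Let $\mathcal M'$ run $\mathcal A_{\mathcal M}$ on $m$ of its $n$ records, chosen uniformly without replacement. Then $\mathcal M'$ is $(\epsilon,\delta,k)$-universally attribute private.*

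On $\mathcal D^n$, the output of $\mathcal M'$ has exactly the law of $\mathcal M$ on $(\mathrm{Unif}[0,1]\times\mathcal D)^m$. So $\mathcal M'$ solves any statistical task about $x$ that $\mathcal M$ solves, with the same error and success probability. The proof is unchanged if the records carry further attributes that $\mathcal M'$ ignores, such as $u$. For constant $\epsilon$ and constant $k\ge7$, hiding this one secret and hiding all secrets thus have the same sample complexity up to a factor $O(\log(1/\delta))$.

Theorem 1 does not apply directly, because $\mathcal M$ may rely on the randomness of the data and need not be differentially private. We first show that fixing a few records has a bounded effect *on average* over the others. We then show that this weaker property suffices.

For a fixed output set $T$, write $P(\mathcal D)=\Pr[\mathcal A_{\mathcal M}(\mathcal D^m)\in T]$. Write $P(x_1,\dots,x_j;\mathcal D)$ for the same probability when $j$ inputs are fixed and the other $m-j$ are drawn from $\mathcal D$.

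**Lemma 2.** *If $\mathcal M$ hides the distinct count, then for all $T$, $\mathcal D$, $\mathcal D'$ and $x_1,\dots,x_j$ with $j\le m$,*
$$P(\mathcal D')+\delta\le e^{11m\,d_{\rm TV}(\mathcal D,\mathcal D')}\,(P(\mathcal D)+\delta), \tag{7}$$
$$P(x_1,\dots,x_j;\mathcal D)\le e^{12j}\,(P(\mathcal D)+\delta). \tag{8}$$

*Proof.* Fix a record $w=(u,x)$ and $\lambda\in\{1/10,1\}$. Draw each of the $m$ records to equal $w$ with probability $\lambda/(m+\lambda)$, and from $\mathrm{Unif}[0,1]\times\mathcal D$ otherwise. The number $N$ of copies of $w$ satisfies
$$\Pr[N=i]=\binom mi(\lambda/m)^i(1+\lambda/m)^{-m}.$$
Almost surely, $\{g=m\}=\{N\le1\}$ and $\{g=m-1\}=\{N=2\}$. Both events have probability at least $\lambda^2e^{-\lambda}/4\ge e^{-7}$, so the privacy guarantee applies.

Let $a_i$ be the probability that the output lies in $T$ given $N=i$. It does not depend on $\lambda$. Given $N\le1$, this probability is $(a_0+\lambda a_1)/(1+\lambda)$. Applying privacy once for each value of $\lambda$,
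$$\frac{a_0+a_1}2\le\sqrt e\,a_2+\delta\le e\cdot\frac{10a_0+a_1}{11}+(1+\sqrt e)\delta.$$
Since $e/11<1/4$, this implies $a_1\le11(a_0+\delta)$. Averaging over uniform $u$ gives
$$P(x;\mathcal D)\le11\,(P(\mathcal D)+\delta)\quad\text{for all }x\text{ and }\mathcal D.$$

Now let $\mathcal D_v=(1-v)\mathcal D+v\mathcal D'$. By the symmetry of $\mathcal A_{\mathcal M}$,
$$\frac{d}{dv}P(\mathcal D_v)=m\int P(x;\mathcal D_v)\,(\mathcal D'-\mathcal D)(dx)\le11m\,d_{\rm TV}(\mathcal D,\mathcal D')\,(P(\mathcal D_v)+\delta).$$
Integrating the derivative of $\log(P(\mathcal D_v)+\delta)$ over $[0,1]$ proves (7).

For (8), let $\mathcal D'$ be the mixture with weight $1/m$ on each point $x_i$ and weight $1-j/m$ on $\mathcal D$. In $m$ draws, each of the $j$ point components is chosen exactly once with probability
$$\frac{m!}{(m-j)!}\cdot\frac{(m-j)^{m-j}}{m^m}\ge e^{-j}.$$
The inequality holds because $i!\,e^i/i^i$ is increasing in $i$, with the convention $0^0=1$. Hence $P(x_1,\dots,x_j;\mathcal D)\le e^jP(\mathcal D')$. Now apply (7) with $d_{\rm TV}(\mathcal D,\mathcal D')\le j/m$. ∎

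The rest of the proof uses the noise operator $\mathsf N_a$, the derivatives $\partial_{V,y}$, and Lemmas 3 and 4, all from Appendix A. The key fact is that subsampling at rate $\rho$ acts on two scales. It shrinks $L^2$ fluctuations by $\sqrt\rho$, but it shrinks the effect of each fixed record by $\rho$.

*Proof of Theorem 4.* Fix $\mathcal D$ and $T$. Set
$$p=P(\mathcal D)+\delta,\qquad R=e^{12},\qquad\rho=m/n,\qquad\sigma=(16R\ell)^{-1/2}.$$
Take $\Omega=\mathcal X_\bot$ and $K$ as in Section 4.1, with one round at rate $\rho$.

Define $f:\Omega^n\to[0,1]$ as follows. If $y$ contains fewer than $m$ records, let $f(y)=0$. Otherwise let $f(y)$ be the probability of $T$ when $\mathcal A_{\mathcal M}$ is run on a uniformly chosen $m$ of them. Then
$$F(x):=K^{\otimes n}f(x)=\pi\Pr[\mathcal M'(x)\in T],\qquad\pi=\Pr[\mathrm{Bin}(n,m/n)\ge m].$$
We have $\pi\ge1/2$, because an integer mean of a binomial distribution is also its median [KB80].

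Fix the coordinates of $y$ in a set $V$, and condition on the pattern of $\bot$'s and on the chosen positions. The input to $\mathcal A_{\mathcal M}$ then has at most $|V|$ fixed records, and the others are i.i.d. from $\mathcal D$. So (8) gives $\mathbb Ef_{V\to y}\le R^{|V|}p$, and Lemma 4 gives
$$\|\mathsf N_\sigma f_{V\to y}\|_2\le eR^{|V|}p\quad\text{for all }V,y. \tag{9}$$

In one coordinate, $K$ preserves constants and means, and
$$K\varphi(x)-\mathbb EK\varphi=\rho\,\big(\varphi(x)-\mathbb E_{x'\sim\mathcal D}\,\varphi(x')\big). \tag{10}$$
The squared $L^2$ norm of (10) is at most $\rho^2\,\mathbb E_{\mathcal D}\varphi^2\le\rho\|\varphi\|_2^2$. So $K$ has norm at most $\sqrt\rho$ on mean-zero functions. Its tensor power therefore shrinks the Efron–Stein component indexed by $U$ by a factor of at least $\rho^{-|U|/2}$.

By (10), $\partial_{V,x}F$ equals $\rho^{|V|}K^{\otimes(n-|V|)}\psi$, where $\psi$ is a signed sum of $2^{|V|}$ averages of restrictions $f_{V\to y}$. With $a=\sigma/\sqrt\rho$, these two observations and (9) give
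$$\|\mathsf N_a\partial_{V,x}F\|_2\le\rho^{|V|}\|\mathsf N_\sigma\psi\|_2\le(2R\rho)^{|V|}\,ep. \tag{11}$$

Let $h=F-\mathbb EF$ and $\eta=4\sqrt k/a=16\sqrt{Rk\ell\rho}$. Taking $C=(96e^2)^2R$ ensures that $2e^2\eta\le\epsilon/3$, and in particular $\eta\le1$. We claim that
$$\|\mathsf N_{4\sqrt k}\,\partial_{V,x}h\|_2\le e\eta p\,(4k)^{-|V|}\quad\text{for all }V,x.$$
For $V=\emptyset$, the function $h$ has mean zero, so the left side is at most $\eta\|\mathsf N_aF\|_2\le e\eta p$. For $V\ne\emptyset$, the claim follows from (11), because $4\sqrt k\le a$ and $2R\rho=\eta^2/(128k\ell)\le\eta/(4k)$.

Lemma 3 now gives $\|h\|_k\le e\eta p$. If $\Pr[s]\ge e^{-k}$, Hölder's inequality gives $|\mathbb E[h\mid s]|\le e\|h\|_k$. Dividing by $\pi$,
$$\big|\Pr[\mathcal M'(X)\in T\mid s]+\delta-p\big|\le2e^2\eta p\le\epsilon p/3.$$
Finally, $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. Comparing two such events gives (1), with additive term $\epsilon\delta$. ∎

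### 6.2 Consequences for specific tasks

Lemma 2 also lets us transfer lower bounds from differential privacy. We use resampling from the empirical distribution, as in [BNSV15].

**Corollary 1.** *Suppose $\mathcal M$ hides the distinct count on $m$ records, and let $N\ge22m$. The algorithm that draws $m$ records with replacement from $z\in\mathcal X^N$ and runs $\mathcal A_{\mathcal M}$ is $(11m/N,\delta)$-DP.*

*Proof.* The empirical distributions of neighboring inputs are within total variation distance $1/N$. Apply (7), and note that $e^{1/2}-1<1$. ∎

If $\mathcal M$ is accurate for every distribution, then this algorithm is accurate for the empirical distribution of $z$. In the following examples, $\epsilon$ and $k\ge7$ are constants, and $\delta$ is the inverse cube of the sample size.

**Example 3 (Many averages).** Consider estimating the means of $d$ binary attributes to small constant error, for every distribution. Under differential privacy this takes $\tilde\Theta(\sqrt d)$ records, by the Gaussian mechanism and the lower bound of [BUV14]. By Theorem 2 and Corollary 1, it takes $\tilde\Theta(\sqrt d)$ records to hide the distinct count, and also $\tilde\Theta(\sqrt d)$ to hide all secrets. In comparison, perfect generalization requires $\tilde\Omega(d)$ records [BGH+23].

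**Example 4 (Learning).** For a binary concept class, the following are equivalent:

1. It is PAC learnable with universal attribute privacy.
2. It is PAC learnable while hiding the distinct count.
3. It has finite Littlestone dimension.

Here records carry the extra column $u$, so (1) implies (2) by definition. Classes of finite Littlestone dimension have DP learners whose sample size is logarithmic in $1/\delta$ [BLM20]. Thus Theorem 2 shows that (3) implies (1).

For the remaining implication, apply Corollary 1 with $N=110m$ to a learner with small expected error, and take $z\sim\mathcal D^N$. The resulting hypothesis has small expected error on $z$. Given the resampled positions, at least $N-m$ records of $z$ are independent of the hypothesis. Its expected population error is therefore at most twice its expected error on $z$. This yields a $(1/16,1/16)$-accurate learner that is $(0.1,\delta)$-DP, with $\delta=o(1/(N^2\log N))$. Such a learner exists only if the Littlestone dimension is finite [ALMM19].

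In particular, even thresholds on the real line cannot be learned, for all distributions, while hiding this one statistic of a different column.

## A Additional Preliminaries

This appendix proves the two inequalities used in Theorem 4. Both are variants of results in [KLM23].

Let $\Omega^n$ be a product probability space. All functions below are bounded. Let $\mathbb E_i$ average over coordinate $i$, and put $\Delta_i=\mathrm{Id}-\mathbb E_i$. The Efron–Stein components
$$h^{=U}=\prod_{i\in U}\Delta_i\prod_{i\notin U}\mathbb E_i\,h$$
are orthogonal and sum to $h$. For any $a\ge0$, define
$$\mathsf N_ah=\prod_i(\mathbb E_i+a\Delta_i)\,h=\sum_Ua^{|U|}h^{=U}.$$
The norm $\|\mathsf N_ah\|_2$ is nondecreasing in $a$.

For $V\subseteq[n]$ and $y\in\Omega^V$, the restriction $h_{V\to y}$ fixes the coordinates in $V$ to $y$. The derivative is $\partial_{V,y}h=(\prod_{i\in V}\Delta_i\,h)_{V\to y}$. It satisfies $\partial_{V,y}\mathsf N_a=a^{|V|}\mathsf N_a\partial_{V,y}$.

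**Lemma 3.** *Let $q\ge2$. If $\|\mathsf N_{4\sqrt q}\,\partial_{V,y}h\|_2\le B(4q)^{-|V|}$ for all $V$ and $y$, then $\|h\|_q\le B$.*

*Proof.* Let $\vartheta=\sqrt{3q}$. We first prove that every $h$ with values in a separable Hilbert space satisfies
$$\|h\|_q^q\le\sum_V(2q)^{q|V|}\;\mathbb E_y\|\mathsf N_\vartheta\partial_{V,y}h\|_2^q. \tag{12}$$

For vectors $v,w$ we have
$$|v+w|^q\le|v|^q+q|v|^{q-2}\langle v,w\rangle+\tfrac32q^2|v|^{q-2}|w|^2+(2q|w|)^q.$$
If $|w|\le|v|/q$, this follows from Taylor's theorem, since the second derivative of $s\mapsto|v+sw|^q$ on $[0,1]$ is at most $eq^2|v|^{q-2}|w|^2$. Otherwise it follows from
$$|v+w|^q+q|v|^{q-1}|w|\le(e+1)(q|w|)^q\le(2q|w|)^q.$$
Now let $w$ be random with mean zero. Taking expectations and using the convexity of $s\mapsto s^{q/2}$,
$$\mathbb E|v+w|^q\le\big(|v|^2+\vartheta^2\,\mathbb E|w|^2\big)^{q/2}+(2q)^q\,\mathbb E|w|^q. \tag{13}$$

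We prove (12) by induction on $n$, the case $n=0$ being trivial. Apply (13) in the last coordinate, with $v=\mathbb E_nh$ and $w=\Delta_nh$, and average over the other coordinates. The first term becomes $\|\tilde h\|_q^q$, where
$$\tilde h(y_1,\dots,y_{n-1})=(\mathbb E_n+\vartheta\Delta_n)h(y_1,\dots,y_{n-1},\cdot)$$
takes values in the Hilbert space of square-integrable functions of $y_n$. The induction hypothesis for $\tilde h$ gives the terms of (12) with $n\notin V$. The induction hypothesis for $\Delta_nh(\cdot,y_n)$, averaged over $y_n$, gives the terms with $n\in V$. This proves (12).

In each term of (12), bound $q-2$ of the $q$ factors by the hypothesis of the lemma. We have $(2q)^q(4q)^{2-q}=16q^22^{-q}\le8q$, and
$$\mathbb E_y\|\mathsf N_\vartheta\partial_{V,y}h\|_2^2=\sum_{U\supseteq V}(3q)^{|U\setminus V|}\|h^{=U}\|_2^2.$$
Therefore
$$\|h\|_q^q\le B^{q-2}\sum_U(11q)^{|U|}\|h^{=U}\|_2^2\le B^{q-2}\|\mathsf N_{4\sqrt q}h\|_2^2\le B^q.\qquad∎$$

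**Lemma 4.** *Let $f:\Omega^n\to[0,1]$, $R\ge1$, $\ell\ge2$ and $p\ge e^{-\ell}$. Suppose $\mathbb Ef_{V\to y}\le R^{|V|}p$ for all $V$ and $y$. Then, with $\sigma=(16R\ell)^{-1/2}$,*
$$\|\mathsf N_\sigma f_{V\to y}\|_2\le eR^{|V|}p\quad\text{for all }V\text{ and }y.$$

*Proof.* Let $\mathcal F$ be the family of all functions $R^{-|V|}f_{V\to y}$. Each takes values in $[0,1]$ and has mean at most $p$. Let $B=\sup_{\varphi\in\mathcal F}\|\mathsf N_\sigma\varphi\|_2$, which is at most $1$.

Fix $\varphi\in\mathcal F$. The derivative $\partial_{V,y}\varphi$ is a signed sum of $2^{|V|}$ averages of functions in $R^{|V|}\mathcal F$. Since $4\sqrt\ell\,\sigma^2\le\sigma$,
$$\|\mathsf N_{4\sqrt\ell}\,\partial_{V,y}\mathsf N_{\sigma^2}\varphi\|_2\le\sigma^{2|V|}\|\mathsf N_\sigma\partial_{V,y}\varphi\|_2\le(2R\sigma^2)^{|V|}B\le(4\ell)^{-|V|}B.$$
Lemma 3 gives $\|\mathsf N_{\sigma^2}\varphi\|_\ell\le B$. By Hölder's inequality,
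$$\|\mathsf N_\sigma\varphi\|_2^2=\langle\varphi,\mathsf N_{\sigma^2}\varphi\rangle\le\|\varphi\|_{\ell/(\ell-1)}\,B\le p^{1-1/\ell}B\le epB.$$
Taking the supremum over $\varphi$ gives $B^2\le epB$, so $B\le ep$. ∎
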